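# Optimal Partitions for Regionally Weight-preserving Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Regionally weight-preserving parallel tempering divides the state space into $K$ regions and holds the mass of each fixed while the target is tempered. Its temperature spacing has been optimised for a given partition, assuming that the hottest level mixes. This paper drops that assumption and optimises the partition. For log-Lipschitz densities on the unit cube that are bounded by $M$, the best worst-case relaxation time is $M^{1/K}$ up to polynomial factors, and two temperatures attain it. For mean-field models at a first-order transition from the disordered phase, no fixed number of regions gives polynomial mixing. In dimension $d$, the number needed has exact order $\log d$ for the Potts model and $(d/\log d)^{1-2/\alpha}$ for the $\alpha$-spin Curie–Weiss model. Three temperatures attain these orders, while two, with the same local moves, do not.

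## 1 Introduction

Suppose that samples are required from a multimodal $d$-dimensional density $\pi$. Markov chains with local moves tend to become trapped in one mode. The *Parallel Tempering* (PT) algorithm of Geyer [1991] therefore runs further chains on the flattened densities $\pi^\beta$ and lets neighbouring chains exchange states.

Flattening can move almost all the mass away from a mode, and PT is then exponentially slow whatever the schedule. This was proved for the mean-field Potts model by Bhatnagar and Randall [2016], and in greater generality by Woodard et al. [2009b].

Tawn and Roberts [2018] study a remedy in which the state space is partitioned and each region keeps its mass at every temperature. Their definition allows any partition. For a fixed number of product-form regions they show that the spacings should have order $d^{-1/2}$. Like Tawn et al. [2020], they assume that the hottest level mixes rapidly. The spectral gap bounds of Woodard et al. [2009a] and Lee and Shen [2023] also take hot-level mixing as an input.

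However, preserving the weights creates jumps in the density at region boundaries, and these can be exponentially large. Whether the hottest level mixes therefore depends on the partition. This paper asks **how fast the algorithm can be when its $K$ regions are chosen as well as possible.**

The closest earlier results concern two extremes. The slow-mixing theorems above are the case $K=1$. At the other extreme, polynomial mixing for the Potts model has been obtained by reweighting each vector of spin counts according to its entropy. See Bhatnagar and Randall [2016] for simulated tempering and Rudzis [2026] for PT. Those schemes reweight polynomially many classes of states. It is shown here that, at the transition, order $\log d$ classes are necessary and sufficient.

Section 2 defines the algorithm. Section 3 contains Theorem 1, which gives the worst-case law $M^{1/K}$, and Theorem 2, which treats mean-field models. Corollary 1 applies the latter to the Potts and $\alpha$-spin models. Section 4 concludes, and the lemmata are proved in the Appendix.

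## 2 The Regionally Weight-Preserving PT Algorithm

The state space $\mathcal X$ is either $[0,1]^d$ or $\{1,\dots,q\}^d$, and $\mu$ is the uniform probability measure on it. Densities are taken with respect to $\mu$, and a density and its measure share one symbol.

**Definition 1 (Weight-preserved target; Tawn and Roberts [2018]).** Given a partition of $\mathcal X$ into regions $A_k$ of positive measure, and $\beta\in[0,1]$, set
$$
\pi_\beta(x)=\pi(A_k)\,\frac{\pi(x)^\beta}{\int_{A_k}\pi^\beta\,d\mu},\qquad x\in A_k. \tag{1}
$$

A proposal kernel $Q$ is *symmetric* if the measure $\mu(dx)Q(x,dy)$ is symmetric. The Metropolis chain with this proposal and target $g$ has Dirichlet form
$$
\mathcal E_g(f)=\frac12\iint\min\{g(x),g(y)\}\,(f(x)-f(y))^2\,\mu(dx)Q(x,dy).
$$

**Definition 2 (RWPPT algorithm).** Fix a schedule $1=\beta_0>\dots>\beta_n\ge0$, with $n\geq1$, and symmetric proposals $Q_0,\dots,Q_n$. The regionally weight-preserved parallel tempering (RWPPT) algorithm targets $\Pi=\pi_{\beta_0}\otimes\dots\otimes\pi_{\beta_n}$. Each step proposes one of the following moves, with equal probability, and accepts it by the Metropolis rule.

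- A *within temperature* move chooses $i$ uniformly and updates $x_i$ using $Q_i$.
- A *temperature swap* move exchanges the states of a uniformly chosen pair of adjacent levels.

Write $\mathcal E$ for the Dirichlet form of this chain. Efficiency is measured by the inverse spectral gap, or relaxation time,
$$
\tau=\sup_F\frac{\operatorname{Var}_\Pi(F)}{\mathcal E(F)},
$$
which is always at least $1/2$.

## 3 Optimal Partition of a RWPPT Algorithm

A Metropolis chain rarely passes between sets of very different volume when its target is flat on each. A narrow mode must therefore be joined to a wide one through sets of intermediate volume. The results below count the regions needed to give all these sets appreciable mass.

### 3.1 The Worst-Case Law

Let $\mathcal X=[0,1]^d$. The *coordinate proposal* with step $h\in(0,1]$ adds a Uniform$[-h,h]$ increment to a random coordinate, and stays put if this would leave the cube.

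**Theorem 1 (Optimal worst-case relaxation time).** *Let $K\ge1$ and $M\ge6$.*

*i. Suppose that $\pi\le M$ and that $\log\pi$ is $L$-Lipschitz in the supremum norm. Put $m=\lceil\max(L,2/h)\rceil$. There is a partition into at most $K$ regions for which the schedule $\{1,0\}$ and the coordinate proposal give*
$$
\tau\le(dKm)^C M^{1/K},
$$
*where $C$ is an absolute constant.*

*ii. There is such a target, with $L=dM^{1/d}\log M$, for which every partition into at most $K$ regions, every schedule and all symmetric proposals give*
$$
\tau\ge\frac{M^{1/K}}{50K}.
$$

**Remark 1.** When $\log M$ has order $d$, and $L$ and $1/h$ are polynomial in $d$, order $d/\log d$ regions always suffice for a polynomial relaxation time. For some such targets they are necessary.

**Remark 2.** The lower bounds in this paper use only that the cold level targets $\pi$ and that level $i$ is proportional to $\pi^{\beta_i}$ on each region. They therefore hold for any choice of regional weights at the auxiliary levels.

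*Proof.* Two lemmata are needed. In this proof and in Section 5.2, $\lesssim$ hides a factor $(dKm)^C$. The first lemma is a standard bottleneck argument; compare Woodard et al. [2009b]. Define the flow at level $i$ by
$$
\Phi_i(S,S')=\int_S\int_{S'}\min\{\pi_{\beta_i}(x),\pi_{\beta_i}(y)\}\,Q_i(x,dy)\,\mu(dx).
$$

**Lemma 1 (Bottleneck bound).** *On either state space,*
$$
\tau\ge\frac{2\pi(S)\pi(S^c)}{\max_i\Phi_i(S,S^c)},
\qquad
\Phi_i(S,S')\le\min\Big\{\pi_{\beta_i}(S),\ \mu(S)\sup_{S'}\pi_{\beta_i}\Big\}.
$$

*Proof.* See Section 5.1.

**Lemma 2 (Mixing at the hot level).** *In the setting of part i, put $\rho=M^{1/K}$. There is a partition into at most $K$ regions, with density $g$ at $\beta=0$, and a random pair $(X,X')$ with marginal densities $\pi$ and $\nu$, such that:*

- *(a) $\mathbb E(f(X)-f(X'))^2\lesssim\mathcal E_\pi(f)$ for all $f$;*
- *(b) $\nu\lesssim\pi$, and $\pi\lesssim\rho g$ wherever $\nu>0$;*
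- *(c) $\inf_{a\in\mathbb R}\int(f-a)^2(g+\nu)\,d\mu\lesssim\rho\,\mathcal E_g(f)$ for all $f$.*

*Proof.* See Section 5.2.

For part i, take $Y\sim g$ and $Z,Z'\sim\nu$, independent of each other and of $(X,X')$. Consider the following sequence, with the cold coordinate written first:
$$
(X,Y)\to(X',Y)\to(X',Z)\to(Z,X')\to(Z,Z').
$$
At each step the mean squared increment of $F$ is $\lesssim\rho\,\mathcal E(F)$. For the first step this is (a). For the second and fourth, apply (c) conditionally on the cold coordinate and use $\nu\lesssim\pi$. The third step is a swap, and (b) gives
$$
\nu(x)\nu(z)\lesssim\rho\min\{\pi(x)g(z),\pi(z)g(x)\}.
$$
The two ends of the sequence are independent, so
$$
\operatorname{Var}_\Pi(F)\le\mathbb E\big(F(X,Y)-F(Z,Z')\big)^2\lesssim\rho\,\mathcal E(F).
$$

For part ii, use a continuous version of the witch's hat density of Geyer and Thompson [1995]. Put $s=M^{-1/d}$ and $D=[0,s(1+1/d)]^d$, so that $\mu(D)\le e/M\le1/2$. Let the unnormalised density be $M$ on $[0,s]^d$ and $1$ outside $D$, with logarithm linear in $\|x\|_\infty$ in between. Its integral lies in $[1,4]$. Hence $1/4\le\pi\le M$ and $\pi(D)\ge1/4$, and $L$ is as stated.

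Order the sets $A_k\setminus D$ by their volumes $v_1\le\dots\le v_K$, allowing zeros. Put $V_j=\mu(D)+v_1+\dots+v_j$. Since $V_K/V_0\ge M/e$, some $j<K$ has
$$
V_{j+1}/V_j\ge r:=(M/e)^{1/K}.
$$
Let $S$ be the union of $D$ and the first $j$ sets. Every $\pi_\beta$ is constant on each $A_k\setminus D$, so it is at most $1/v_{j+1}$ on $S^c$. Thus $\Phi_i(S,S^c)\le V_j/v_{j+1}\le1/(r-1)$.

Also $\pi(S)\ge1/4$ and $\pi(S^c)\ge v_K/4\ge1/(8K)$. Lemma 1 gives $r\le16K\tau+1\le18K\tau$. The claim follows because $r\ge M^{1/K}/e$. ∎

### 3.2 Mean-Field Targets

The target in Theorem 1(ii) is flat outside its peak, so intermediate temperatures are of no use there. When the energy varies, far fewer regions can suffice.

Let $\mathcal X=\{1,\dots,q\}^d$ with $q\ge2$. Let $p(x)$ be the vector of spin proportions, called the *type* of $x$, and let $u=(1/q,\dots,1/q)$. Consider
$$
\pi(x)\propto e^{H(x)},\qquad H(x)=dJ(p(x)),
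$$
where $J$ is a non-constant polynomial on the probability simplex with $J(u)=0$. Let $\alpha\ge1$ be the order to which $J$ vanishes at $u$. With $I(p)=\sum_ap_a\log(qp_a)$, every type satisfies
$$
(d+1)^{-q}e^{-dI(p)}\le\mu\{x:p(x)=p\}\le e^{-dI(p)}; \tag{2}
$$
see Cover and Thomas [2006, Section 11.1]. The target therefore concentrates near the global minimisers of $I-J$, called *phases*. Two assumptions will be used.

- **(A1)** $I-J$ has finitely many local minimisers, and all of them are phases.
- **(A2)** $u$ is a phase, the Hessian of $I-J$ at $u$ is positive definite, and there is another phase.

Assumption (A2) describes a first-order transition and implies $\alpha\ge2$. The *two-site proposal* gives independent uniform values to two randomly chosen sites. From now on $d$ is large, and the positive constants $c,C$ depend only on $q$ and $J$.

**Theorem 2 (Optimal relaxation time for mean-field targets).**

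*i. Assume (A1). There are $\gamma\in(0,1)$ and $K_0$, independent of $d$, with the following property. For each $K\ge K_0$, some partition into at most $K$ regions, with the schedule $\{1,\gamma,0\}$ and the two-site proposal, gives*
$$
\log\tau\le C\log d+
\begin{cases}
0,&\alpha=1,\\
Cd\,e^{-cK},&\alpha=2,\\
Cd\,K^{-\alpha/(\alpha-2)},&\alpha\ge3.
\end{cases}
$$

*ii. Assume (A2). Every partition into at most $K$ regions, every schedule and all symmetric proposals give*
$$
\log\tau\ge-C\log d+
\begin{cases}
cd\,e^{-CK},&\alpha=2,\\
cd\,K^{-\alpha/(\alpha-2)},&\alpha\ge3.
\end{cases}
$$

*iii. Assume (A2). With only two levels and the two-site proposal, every partition into at most $K$ regions gives $\log\tau\ge cd/K-C\log d$.*

**Remark 3.** The order of growth of the required number of regions depends only on how flat the energy is at the infinite-temperature point $u$. The ordered phases, and the barriers around them, affect only the constants.

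*Proof.* The proof has three steps. Lemma 3 finds routes from each phase to $u$ in a continuous picture, Lemma 4 turns these routes into a partition, and Lemma 5 gives the obstruction. From here on, except in Section 5.2, $\lesssim$ hides a factor $d^C$, and $\approx$ means $\lesssim$ in both directions.

Write $\|J\|=\max|J|$. Phases lie in the interior of the simplex, since $I$ has infinite slope at the boundary. Also, the Hessian of $I$ dominates the identity. So $\gamma\in(0,1)$ can be fixed such that $I-\gamma J$ is strictly convex and
$$
2\gamma\|J\|\le I(p^*)\le\log q-2\gamma\|J\|\quad\text{for each phase }p^*\ne u. \tag{3}
$$
Let $p_\gamma$ minimise $I-\gamma J$, and define
$$
\Gamma=\{(p,s):I(p)\le s\le\log q\},\qquad \phi_\beta(p,s)=s-\beta J(p).
$$
The point $(p,s)$ stands for a set of configurations of type $p$ and volume $e^{-ds}$. Its unnormalised mass at level $\beta$ is $e^{-d\phi_\beta}$. A *$\beta$-leg* is a continuous path in $\Gamma$ on which $\phi_\beta$ is constant.

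**Definition 3 (Route).** A *route* for the phase $p^*$ with *drop* $\varepsilon$ is a finite sequence of points of $\Gamma$, called *stops*, with three properties.

- (R1) It starts at $z^*=(p^*,I(p^*))$ and includes both $(u,0)$ and $(p_\gamma,I(p_\gamma))$.
- (R2) Every stop $z$ has $\phi_\beta(z)\le\phi_\beta(z^*)$ for both $\beta\in\{0,\gamma\}$.
- (R3) Consecutive stops are joined by a $0$-leg or a $\gamma$-leg, or else have equal $p$ and values of $s$ within $\varepsilon$.

The routes constructed below alternate between the two kinds of leg. They gain entropy on each cycle, in the manner of a heat engine.

**Lemma 3 (Short routes).** *For every integer $r\ge1$, each phase has a route with at most $Cr$ stops. Its drop is $0$ if $\alpha=1$, is $Ce^{-cr}$ if $\alpha=2$, and is $Cr^{-\alpha/(\alpha-2)}$ if $\alpha\ge3$.*

*Proof.* See Section 5.3.

**Lemma 4 (From routes to regions).** *Assume (A1). Suppose that each phase has a route with drop $\varepsilon$, and that these routes have $T\le d/2$ stops in total. Then some partition into at most $3T+1$ regions, with the schedule $\{1,\gamma,0\}$ and the two-site proposal, gives $\tau\lesssim e^{d\varepsilon}$.*

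*Proof.* See Section 5.4.

Part i follows on taking $r=\lfloor c\min(K,d)\rfloor$.

**Lemma 5 (An unavoidable bottleneck).** *Assume (A2). For suitable constants, let $\lambda$ be the positive term in the relevant bound of part ii or iii. If $\lambda\ge C_1\log d$, with $C_1$ a large constant, then some set $S$ has $\pi(S)\approx\pi(S^c)\approx1$ and $\max_i\Phi_i(S,S^c)\lesssim e^{-\lambda}$.*

*Proof.* See Section 5.5.

Parts ii and iii follow from Lemma 1 when $\lambda\ge C_1\log d$, and from $\tau\ge1/2$ otherwise. ∎

### 3.3 The Potts and $\alpha$-spin Models

At its transition, the Potts model with $q\ge3$ states has
$$
J(p)=\frac b2\|p-u\|_2^2,\qquad b=\frac{2(q-1)}{q-2}\log(q-1).
$$
The $\alpha$-spin Curie–Weiss model has $q=2$, $\alpha\ge3$ and $J=by^\alpha$, where $y=p_1-p_2$. Its transition is at $b=\min_{0<y\le1}I/y^\alpha$.

**Corollary 1.** *At the transition, the number of regions necessary and sufficient for $\tau$ to be polynomial in $d$ has order*
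$$
\log d\quad\text{(Potts)},\qquad\qquad (d/\log d)^{1-2/\alpha}\quad(\alpha\text{-spin}).
$$
*Three levels with the two-site proposal attain these orders. Two levels with this proposal require at least order $d/\log d$ regions.*

*Proof.* It suffices to check (A1) and (A2).

For the Potts model, the phases are $u$ and $q$ ordered points [Ellis and Wang, 1990]. At any local minimiser, $\log p_a-bp_a$ does not depend on $a$. The coordinates therefore take at most two values, and if they take two, the larger exceeds $1/b$. The second-order condition allows only one coordinate above $1/b$. So, up to permutation, every local minimiser lies on the ray $u+t(q-1,-1,\dots,-1)/q$, with $0\le t<1$.

Along this ray the derivative of $I-J$ is a positive multiple of
$$
G(t)=\log\frac{1+(q-1)t}{1-t}-bt.
$$
The function $G$ vanishes at $0$, at the ordered phase, and at a maximum of $I-J$ between them. Since $G'$ is strictly convex, Rolle's theorem shows that $G$ has no other zero and that $G'(0)=q-b\ne0$. This gives (A1). As $u$ is a minimiser, $q-b>0$, which gives (A2).

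For the $\alpha$-spin model, (A2) follows from the choice of $b$ and from $\alpha\ge3$. Positive critical points solve $y^{1-\alpha}\operatorname{artanh}y=\alpha b$. The left side is a positive combination of powers of $y$, so it is strictly convex in $\log y$. The only solutions are therefore the ordered phase and the intervening maximum. Negative critical points are their mirror images when $\alpha$ is even, and are absent when $\alpha$ is odd. This gives (A1). ∎

## 4 Conclusion and Further Work

What regional weight preservation can achieve is governed by the number of regions. By Theorem 1, $K$ regions replace the worst-case cost of tempering by its $K$th root. By Theorem 2, at a first-order transition the number of regions must grow with the dimension, although for the Potts model it need only grow logarithmically. In both constructions the regions cut through the modes: each takes a slice of a mode and, on heating, spreads its mass over a set of intermediate volume.

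These results identify the limits of the method and are not tuning advice. The mean-field partitions are explicit, but the partition in Theorem 1 uses marginal probabilities of the target. Polynomial factors have not been optimised, so the short schedules found here do not conflict with the $d^{-1/2}$ spacing of Tawn and Roberts [2018].

The best constant in front of $\log d$ for the Potts model remains open. So does the effect of partitions that vary with temperature, or of non-symmetric proposals, neither of which is covered by the lower bounds.

## 5 Appendix

### 5.1 Proof of Lemma 1

The function $F=\sum_i\mathbf 1_S(x_i)$ is unchanged by swaps, so
$$
\mathcal E(F)=\frac1{2(n+1)}\sum_i\Phi_i(S,S^c).
$$
Its variance is at least that of the cold term, which is $\pi(S)\pi(S^c)$. This proves the first bound. The second follows by bounding the minimum in $\Phi_i$ by either of its arguments. ∎

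### 5.2 Proof of Lemma 2

Divide each axis into $m$ equal intervals. A *box* restricts each of the first $i$ coordinates to one interval, for some $0\le i\le d$. The boxes form a tree, like the one used by Sinclair and Jerrum [1989], in which a child has $1/m$ of its parent's volume. On a leaf, $\pi$ varies by at most a factor $e$.

Cut each interval of the first axis into $K$ equal stripes, coloured $0,\dots,K-1$. For a union of leaves $U$, let $U^k$ be its part of colour $k$. Then $\mu(U^k)=\mu(U)/K$, and $\pi(U^k)$ is within a factor $e$ of $\pi(U)/K$.

**The partition.** Apply the stopping rule of Calderón and Zygmund [1952] at the heights $\rho^k$. Let $\mathcal R_0=\{\mathcal X\}$. For $1\le k<K$, let $\mathcal R_k$ consist of the maximal boxes with $\pi(R)>\rho^k\mu(R)$. By maximality,
$$
\rho^k\mu(R)\le\pi(R)\le m\rho^k\mu(R),\qquad R\in\mathcal R_k. \tag{4}
$$
The unions $\Omega_k=\bigcup\mathcal R_k$ decrease with $k$. Take $A_k=\Omega_k^k$ for $k\ge1$, omitting empty sets. Let $A_0$ be the remainder, which contains all of colour $0$. On $A_k$ the hot density is $\pi(A_k)/\mu(A_k)$, so
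$$
\rho^k\lesssim g\lesssim\rho^k\quad\text{on }A_k. \tag{5}
$$

**Parts (a) and (b).** To *recolour* $x$ to $k$ means to redraw $x_1$ uniformly from the stripe of colour $k$ in its interval. This kernel preserves the leaf and is at most $2dKm$ times $Q$.

Let $\kappa(x)=\max\{k:x\in\Omega_k\}$, which is constant on leaves. Obtain $X'$ from $X\sim\pi$ by recolouring it to $\kappa(X)$. Then (a) holds and $\nu\le eK\pi$. Moreover $\pi\le e\rho^{\kappa+1}$. This follows from the stopping rule when $\kappa<K-1$, and from $\pi\le\rho^K$ otherwise. Since $X'\in\Omega_\kappa^\kappa\subseteq A_\kappa$, (5) gives (b).

**Part (c).** For any box $R$, with $\bar f$ the uniform mean of $f$ on $R^k$,
$$
\int_{R^k}(f-\bar f)^2d\mu\lesssim\iint_{R^k\times R^k}(f(x)-f(y))^2\mu(dx)Q(x,dy). \tag{6}
$$
Indeed, $R^k$ is a product set, so the Efron–Stein inequality reduces (6) to one factor. Each factor is a union of at most $m$ intervals of equal length, at least $1/(Km)$. Points in the same or consecutive intervals are within $2/m\le h$. Join two uniform points through independent uniform points of the intervening intervals and apply Cauchy–Schwarz.

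For $x\in R\in\mathcal R_k$, let $f_k(x)$ be the uniform mean of $f$ on $R^k$. In particular $f_0$ is constant. By (5) and (6),
$$
\rho^k\int_{\Omega_k^k}(f-f_k)^2d\mu\lesssim\mathcal E_g(f). \tag{7}
$$
Let $k\ge1$, and recolour a uniform point $x\in\Omega_k^k$ to $k-1$. The result $x'$ is uniform on $\Omega_k^{k-1}\subseteq\Omega_{k-1}^{k-1}$, and
$$
(f_k-f_{k-1})(x)=(f_k-f)(x)+\big(f(x)-f(x')\big)+(f-f_{k-1})(x').
$$
Bound the outer terms by (7). Bound the middle term using $g\gtrsim\rho^{k-1}$ at both points. This gives
$$
\rho^{k-1}\int_{\Omega_k}(f_k-f_{k-1})^2d\mu\lesssim\mathcal E_g(f).
$$
The integrand is constant on each box of $\mathcal R_k$. Hence (4) gives $\int_{\Omega_k}(f_k-f_{k-1})^2\pi\,d\mu\lesssim\rho\,\mathcal E_g(f)$. Telescoping over the nested sets $\Omega_k$, and using (4) again,
$$
\rho^k\int_{\Omega_k}(f_k-f_0)^2d\mu\le\int_{\Omega_k}(f_k-f_0)^2\pi\,d\mu\lesssim\rho\,\mathcal E_g(f). \tag{8}
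$$

On $\Omega_k^k$ one has both $g+\nu\lesssim\rho^{k+1}$ and $g+\nu\lesssim\rho^k+\pi$. Use the first bound with (7) and the second with (8). This proves (c), with $a=f_0$, for the integral over $\bigcup_k\Omega_k^k$. The remaining points lie in $A_0$ and have $\nu=0$. Recolouring them to $0$ leaves $g$ unchanged and reduces their contribution to that of $\Omega_0^0$, at a cost $\lesssim\mathcal E_g(f)$. ∎

### 5.3 Proof of Lemma 3

If $p^*=u$, then $\alpha\ge2$ and $p_\gamma=u$, so the single stop $(u,0)$ is a route. Suppose that $p^*\ne u$. Then $J(p^*)\ge I(p^*)>0$.

Let $\beta\in\{0,\gamma\}$. Any two points of $\Gamma$ with a common value $\phi_\beta=a\le\phi_\beta(z^*)$ are joined by a $\beta$-leg. To see this, move $p$ along the segment between them and put $s=a+\beta J(p)$. Convexity of $I-\beta J$ gives $s\ge I(p)$, and (3) gives $s\le\log q$.

Begin with a $\gamma$-leg from $z^*$ to $(u,a_1)$, where $a_1=\phi_\gamma(z^*)$. Note that $\gamma\|J\|\le a_1\le\phi_0(z^*)$. Now let $0<a\le a_1$, and let $p$ satisfy
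$$
\gamma|J(p)|\le a,\qquad I(p)+\gamma\max\{-J(p),0\}\le a. \tag{9}
$$
A *cycle* of two legs leads from $(u,a)$ to $(u,a-\gamma|J(p)|)$:

- If $J(p)\ge0$, take a $0$-leg to $(p,a)$ and return by a $\gamma$-leg.
- If $J(p)<0$, take a $\gamma$-leg to $(p,a-\gamma|J(p)|)$ and return by a $0$-leg.

By (9) all these stops lie in $\Gamma$. They have $\phi_0,\phi_\gamma\le a$, so (R2) holds.

Choose a direction $v$ such that $|J(u+tv)|$ has exact order $t^\alpha$ as $t\downarrow0$. Also $I(u+tv)=O(t^2)$.

**The case $\alpha\ge2$.** Take $p=u+tv$, with $t$ a small constant times $\sqrt a$. Then (9) holds, and the cycle lowers $a$ by at least $ca^{\alpha/2}$. If $\alpha=2$, then $r$ cycles leave $a\le Ce^{-cr}$. If $\alpha\ge3$, each cycle raises $a^{1-\alpha/2}$ by at least a positive constant, so $r$ cycles leave $a\le Cr^{-2/(\alpha-2)}$. Finish at $(u,0)$ with $r$ drops of size $a/r$. Since $p_\gamma=u$, (R1) holds.

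**The case $\alpha=1$.** Choose the sign of $v$ so that $J(u+tv)>0$ for small $t>0$. For $a$ up to some constant $a_*>0$, there is $t=O(a)$ with $\gamma J(u+tv)=a$ and $I(u+tv)\le a$. One cycle then reaches $(u,0)$. For larger $a$, the point used for $a_*$ lowers $a$ by $a_*$. So a bounded number of cycles reaches $(u,0)$ from any $a\le a_1$.

Finally, $I(p_\gamma)\le\gamma J(p_\gamma)\le a_1$, so $(p_\gamma,I(p_\gamma))$ satisfies (R2). A $0$-leg joins it to $(u,I(p_\gamma))$, and boundedly many cycles lead from there to $(u,0)$. Append this sequence in reverse. ∎

### 5.4 Proof of Lemma 4

**Blocks.** Split the sites into a *head* and a *body*. The head consists of two flag sites and $\lceil\log_2d\rceil$ register sites. The body consists of the other $N$ sites.

For a vector $\mathbf n$ of body spin counts, the *sorted word* lists those spins in increasing order. The *block* $B(\sigma,\mathbf n,j)$ is the set of configurations with head $\sigma$ and body counts $\mathbf n$ whose first $j$ body spins agree with the sorted word. There are polynomially many blocks, and $H$ is constant on each.

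Call two blocks *linked* if at least $\max(|B|,|B'|)/d$ pairs in $B\times B'$ differ in at most one site. Each of the following changes produces a linked block and alters the size by at most a factor $d$.

1. Change one head spin. This gives a bijection between the blocks.
2. Change $j$ by one. The blocks are then nested.
3. Move one unit of $\mathbf n$ between consecutive spin values. The sorted word changes at exactly one site. If that site is among the first $j$, changing it is a bijection between the blocks. Otherwise every point of either block has a neighbour in the other.

A block *represents* $z=(p,s)\in\Gamma$ if $\mathbf n=Np+O(1)$ and $\mu(B)\approx e^{-ds}$. In that case
$$
\int_Be^{\beta H}d\mu\approx e^{-d\phi_\beta(z)}. \tag{10}
$$
As $j$ runs from $0$ to $N$, $-\log\mu(B)$ rises from $dI(p)+O(\log d)$ to $d\log q$, in steps of at most $\log d$. Every $z\in\Gamma$ therefore has a representative body $(\mathbf n(p),j(z))$, with uniform constants and with $j(z)=0$ when $s=I(p)$.

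Every leg is represented by a chain of linked blocks. To construct it, take points along the leg with consecutive ones at most $1/d$ apart. Pass between their representatives by $O(1)$ changes of type 3, followed by a monotone change of $j$. All intermediate blocks still represent these points, with larger but uniform constants.

**The partition.** There are three kinds of region.

- *Route regions.* Each stop and each leg has its own region, with head $(2,2,\omega)$. The register words $\omega$ are distinct and are assigned by a Gray code, so that consecutive regions on a route differ at one head site. The region is the union of the blocks representing the stop or leg, together with a *donor* block whose body is $(\mathbf n(p^*),0)$. Here $p^*$ is the phase of the route.
- *Cores.* Each phase $p^*$ has a region made of all blocks with flags $(2,1)$ and body $(\mathbf n(p^*),0)$.
- *The bulk.* This is everything else. It contains all *bulk blocks*, meaning those with first flag $1$ and $j=0$.

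There are at most $3T+1$ regions. Call the blocks just listed *admissible*. Each $\pi_\beta$ is constant on each of them.

Every region contains a block representing some $z^*$, so by (2) every region has weight $\approx1$. Call a block *heavy* at level $\beta$ if $\pi_\beta(B)\approx1$. Then (1), (10) and (R2) give the following.

- The blocks representing a $\beta$-leg are heavy at level $\beta$.
- The block representing a stop is heavy at both hot levels, $0$ and $\gamma$.
- Core blocks are heavy at all three levels.
- A bulk block with body counts $Np$ has mass $\approx\exp\{-d[(I-\beta J)(p)-\min(I-\beta J)]\}$ at level $\beta$.

Stop blocks and core blocks will be called *stations*.

**Reduction to chains of blocks.** Let $\mathbf B$ be a product of three admissible blocks, one for each level, and let $F_{\mathbf B}$ be the mean of $F$ on it. Transposing two independently and uniformly chosen positions out of $\ell\geq2$ has spectral gap $2/\ell$ [Diaconis and Shahshahani, 1981]. The free body sites of a block carry a uniform arrangement of a multiset, and transpositions are two-site moves. With the Efron–Stein inequality this gives
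$$
\int_{\mathbf B}(F-F_{\mathbf B})^2d\Pi\lesssim\mathcal E(F). \tag{11}
$$

Call two such products *adjacent* if they differ by a swap of adjacent levels, by a link in one coordinate, or by a drop between consecutive stops in one coordinate. For a drop, the heads differ at one site and the bodies are nested, with size ratio $\lesssim e^{d\varepsilon}$. In every case there are $\gtrsim e^{-d\varepsilon}\max(|\mathbf B|,|\mathbf B'|)$ pairs in $\mathbf B\times\mathbf B'$ that are equal or one move apart. Each point lies in only polynomially many of these pairs.

Average over the pairs $(x,x')$ the square of
$$
F_{\mathbf B}-F_{\mathbf B'}=(F_{\mathbf B}-F(x))+(F(x)-F(x'))+(F(x')-F_{\mathbf B'}).
$$
Bounding the outer terms by (11) and the middle term by the Dirichlet form gives
$$
\min\{\Pi(\mathbf B),\Pi(\mathbf B')\}\,(F_{\mathbf B}-F_{\mathbf B'})^2\lesssim e^{d\varepsilon}\mathcal E(F). \tag{12}
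$$

Given any state, set the first flag to $1$ in the cold coordinate. Do the same in each hot coordinate that lies in no admissible block; such a coordinate is in the bulk before and after the change. These are at most three moves, each at most $q$-to-one and each changing $\Pi$ by a bounded factor. So, at a cost $\lesssim\mathcal E(F)$, it is enough to treat products whose cold block is a bulk block.

Fix a core block $B^*$ and put $\mathbf B^*=B^*\times B^*\times B^*$. It remains to join each such product $\mathbf B$ to $\mathbf B^*$ by a chain of adjacent products, all of mass $\gtrsim\Pi(\mathbf B)$. After loops are erased, the chain has polynomial length. Summing (11) and (12) then gives $\int(F-F_{\mathbf B^*})^2d\Pi\lesssim e^{d\varepsilon}\mathcal E(F)$, as required.

**Reaching stations.** Let the cold block have body counts $Np$. Consider the component containing $p$ of the relatively open set $\{I-J<(I-J)(p)+1/d\}$. It is path-connected and contains a local minimiser, which is a phase by (A1). Follow a path to this phase by linked bulk blocks, then enter its core by changing the flags. Throughout, the mass stays $\gtrsim$ its initial value.

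Now treat each hot coordinate, at level $\beta$ say.

- From a bulk block, move along the segment to the minimiser of the convex function $I-\beta J$. By (R1), changes of the head then lead to a stop.
- From a donor, change the second flag to enter the core.
- From a $\beta$-leg, follow the leg to a stop.

The only remaining case is a coordinate on a leg belonging to the other hot level. Its partner is by now either at a station or in the same situation. Swap the two. Both become heavy, and any that is on a leg can follow it to a stop.

**Moving between stations.** Each core is linked to the first stop of its route. The stops $(u,0)$ of different routes are joined through bulk blocks that are heavy at level $0$. The stations thus form a connected network, in which each connection consists of blocks that are heavy at one of the hot levels.

Whenever both hot coordinates are at stations, they can be swapped and remain heavy. Either coordinate can therefore be placed at the level it needs and moved along any connection while the other waits. Bring the level-$\gamma$ coordinate to $B^*$ and swap it with the cold coordinate, which is in a core. Then bring both hot coordinates to $B^*$. Every product in this stage has mass $\approx1$. ∎

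### 5.5 Proof of Lemma 5

In each case the constants can be chosen so that $\lambda\le d/K$. The hypothesis then gives $K\le d$. By (A2), $J\le I$ everywhere, and there are constants $\eta>0$, $\theta\in(0,1)$ and $C_0$ such that
$$
|J|\le C_0\min\{I,I^{\alpha/2}\}\ \text{ everywhere},\qquad J\le\theta I\ \text{ on }\{I\le\eta\}. \tag{13}
$$

A *cell* is a non-empty intersection of a region with a type class. There are polynomially many cells, and $I$, $H$ and every $\pi_\beta$ are constant on each. Put $\delta(E)=-\log\mu(E)$. By (2),
$$
\delta(E)\ge dI(E),\qquad \pi(E)\approx e^{H(E)-\delta(E)}.
$$
The largest cell $E^\circ$ of a type nearest $u$ has $\delta(E^\circ)=O(\log d)$ and $\pi(E^\circ)\approx1$. Near another phase there is a cell $E^\bullet$ with $\pi(E^\bullet)\approx1$. It has $I(E^\bullet)>\eta$, since $J=I>0$ at that phase.

Call a cell *visible* if its mass is at least $e^{-\lambda}$ at some level. Since $\pi_\beta\le1/\mu(E')$ on any cell $E'$, Lemma 1 gives
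$$
\Phi_i(E,E')\le e^{\delta(E')-\delta(E)},\qquad\text{and}\qquad \Phi_i(E,E')\le e^{-\lambda}\ \text{ if }E\text{ is not visible}. \tag{14}
$$

**The setting of part ii.** It suffices to find $t\ge\lambda$, with $t+\lambda\le\eta d$, such that no visible cell has $\delta\in(t,t+\lambda]$. Indeed, let $S$ be the union of the cells with $\delta>t$. It contains $E^\bullet$ and, for large $C_1$, excludes $E^\circ$. By (14), every pair of cells $E\subseteq S$, $E'\subseteq S^c$ carries flow at most $e^{-\lambda}$.

Let $E_k$ be a largest cell of $A_k$, and put $\delta_k=\delta(E_k)$. If $E\subseteq A_k$ is visible at level $\beta$, then $\pi_\beta(E_k)/\pi_\beta(E)\le e^\lambda$. Hence
$$
0\le\delta(E)-\delta_k\le\lambda+\beta H(E)-\beta H(E_k). \tag{15}
$$

Suppose that $\alpha=2$. If $\delta(E)\le\eta d$, then (13) bounds the right side of (15) by $\lambda+\theta\delta(E)+C_0\delta_k$. Therefore
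$$
\delta_k\le\delta(E)\le\Lambda\max(\delta_k,\lambda),\qquad \Lambda=\frac{2+C_0}{1-\theta}>2.
$$
Take $\lambda=\eta d\Lambda^{-2K-1}$, and consider the $2K+1$ intervals $(\Lambda^j\lambda,\Lambda^{j+1}\lambda]$ for $0\le j\le2K$. The values of $\delta$ on the visible cells of one region meet at most two of them. Some interval is therefore missed by every region, and its length is at least $\lambda$.

Suppose that $\alpha\ge3$, and take $\lambda=cdK^{-\alpha/(\alpha-2)}$. For small $c$ one has $5K\lambda\le\eta d$. If $\delta(E)\le5K\lambda$, then (13) gives, again for small $c$,
$$
|H(E)|+|H(E_k)|\le2C_0d\,(5K\lambda/d)^{\alpha/2}=2C_05^{\alpha/2}c^{\alpha/2-1}\lambda\le\lambda.
$$
By (15), $\delta(E)\in[\delta_k,\delta_k+2\lambda]$. One region thus meets at most three of the intervals $(j\lambda,(j+1)\lambda]$ for $1\le j\le3K+1$. Again some interval is missed.

**The setting of part iii.** Let the schedule be $\{1,\beta\}$, take $\lambda=cd/K$, and put $\psi(E)=\delta(E)-\beta H(E)$. On cells with $I\le\eta$, (13) gives
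$$
(1-\theta)\delta\le\psi\le(1+C_0)\delta.
$$
If such a cell is visible at the cold level, then $(1-\theta)\delta\le\lambda+O(\log d)$, so $\psi\le C_2\lambda$ for a constant $C_2\geq1$. A cell of $A_k$ that is visible at level $\beta$ has $\psi$ within $\lambda$ of its minimum over $A_k$.

Consider $2K+1$ consecutive intervals of length $\lambda$, starting at $C_2\lambda$. One of them, $(t,t+\lambda]$, contains no value of $\psi$ from a visible cell with $I\le\eta$. For small $c$ it satisfies $t\le(1-\theta)\eta d/2$.

Let $S^c$ be the union of the cells with $I\le\eta$ and $\psi\le t$. It contains $E^\circ$ and excludes $E^\bullet$, and all its cells have $I\le\eta/2$. A two-site move from a cell $E'\subseteq S^c$ to a cell $E\subseteq S$ therefore has $I(E)\le\eta$, and hence $\psi(E)>t$. If $E$ is visible, then $\psi(E)>t+\lambda$. The move changes $H$ by $O(1)$, so in that case $\delta(E)\ge\delta(E')+\lambda-O(1)$. Summing (14) over these pairs of cells completes the proof. ∎
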